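# Sharp regret limits for setpoint-based operation control of microgrids with non-proportional storage units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pratap, Hofmann and Hans showed that constant setpoints and saturating droop control operate a microgrid without regret if its storage units are scaled copies of one another. This paper determines how much can be guaranteed when they are not. We consider lossless storage with symmetric power limits and a common initial state of charge, always-on generators with one linear fuel cost, and a net load that is uncertain over the full storage power range. Regret is measured over long horizons, as a fraction of the saving that a prescient controller obtains from the storage.

With droop gains proportional to rated power and durations of at least one sample, this fraction equals the total variation distance between the power shares and the energy shares of the units. Our main result is a matching lower bound: for two such units whose combined duration is a whole number of samples, no trajectory of setpoints and gains does better. Hence, over all fleets whose durations differ by a factor of at most $\kappa$, the best guarantee of setpoint trajectories is exactly $2/(1+\sqrt\kappa)$ of the prescient saving. With feedback, the best guarantee over all two-unit fleets is exactly $1/2$. Constant setpoints attain it too if the short-duration unit may be split into two modules.

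**Keywords:** Microgrids, operation control, minimum regret, droop control, lower bounds.

## I. Introduction

Islanded microgrids rely on storage to move renewable energy to times of demand. The installed units often differ in their duration, i.e., their ratio of energy capacity to rated power. It then matters where the energy is kept, since an empty unit cannot help with a deficit and a full one cannot help with a surplus.

The dispatch of such fleets is well understood when they only discharge. In that case, using the units with the longest remaining duration first is optimal without any forecast [3], [4]. For operation with recharging, heuristics and numerical comparisons are given in [4]–[6], while the recent realizability guarantees in [7] assume equal durations. It is also known that foresight can be indispensable. A conflict between readiness to absorb and readiness to release energy is identified in [8] for deferrable loads. The extra procurement cost of causal dispatch is studied in [9] and computed for battery fleets whose combined duration is at most two samples.

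Building on the saturation-aware model of [2], the authors of [1] ask for a setpoint trajectory that minimizes the worst-case regret against a prescient controller. For always-on generators and proportional storage units, they prove that constant setpoints achieve zero regret [1, Prop. 1]. This leaves open what is lost without proportionality, and how much of the loss a better design could recover.

We answer these questions in the model of Sections II and III. Let $\Delta$ be the total variation distance between the power shares and the energy shares of the units, and let $\kappa$ be the ratio of the longest to the shortest duration. For this summary, suppose that the shortest duration and the combined duration are whole numbers of samples.

1. The constant setpoints of [1], with gains proportional to rated power, have relative regret exactly $\Delta$.
2. For two units, every trajectory of setpoints and gains has relative regret at least $\Delta$. The worst case for given $\kappa$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
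3. Every causal controller has relative regret at least $\Delta/2$ for two units. For any number of units and $\kappa\le2$, it has relative regret at least $\Delta/(3-2/\kappa)$.
4. For two units, constant setpoints keep the relative regret below $1/2$ if the short-duration unit may be split in half. By item 3, no causal controller has a smaller bound for all two-unit fleets.

To our knowledge, no matching regret bounds were known for these fleets. Our scenarios develop [4, Example 3.1], in which one store must recharge another during a pause between two demand peaks. The new difficulty is that time-varying setpoints can also command such transfers. We show that the peaks can always be timed so that these transfers give almost no benefit.

Section II states the model and Section III the control problem. Section IV proves items 1 and 2, and Section V proves items 3 and 4. Section VI evaluates the bounds for four fleets.

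## II. Microgrid model

### A. Preliminaries

We write $a^+=\max(a,0)$, $a^-=\max(-a,0)$ and $\operatorname{sat}(l,a,h)=\min(h,\max(l,a))$. Time is measured in samples. Step $k\in\{1,\dots,N\}$ leads from time $k-1$ to time $k$.

### B. Model

We use the model of [1], [2] with all conventional units enabled. Storage unit $i\in\{1,\dots,n\}$ is lossless. It has power $p_i\in[-P_i,P_i]$ and usable energy $x_i\in[0,E_i]$, with $P_i,E_i>0$ and $x_i(k)=x_i(k-1)-p_i(k)$. As in [1], the initial state of charge $x_i(0)/E_i$ is the same for all units. Define

$$
P=\sum_iP_i,\quad E=\sum_iE_i,\quad X=\sum_ix_i,\quad \tau_i=\frac{E_i}{P_i},\quad \bar\tau=\frac EP,\quad \kappa=\frac{\tau_{\max}}{\tau_{\min}}.
$$

Call unit $i$ *short* if $\tau_i<\bar\tau$. Let $P_{\rm sh}$ and $E_{\rm sh}$ be the total power and capacity of the short units. The mismatch of the fleet is

$$
\Delta=\frac12\sum_i\Big|\frac{P_i}P-\frac{E_i}E\Big|
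=1-\sum_i\min\Big(\frac{P_i}P,\frac{E_i}E\Big)
=\frac{P_{\rm sh}}P-\frac{E_{\rm sh}}E. \tag{1}
$$

It vanishes exactly when all durations agree.

Let $p_{\rm t}\in[p_{\rm t}^{\min},p_{\rm t}^{\max}]$ be the conventional power and $p_{\rm r}\in[0,w_{\rm r}]$ the renewable power. Here $w_{\rm r}\le p_{\rm r}^{\max}$ is the available infeed, and $w_{\rm d}\le0$ denotes the load. The generation above minimum, the curtailment and the net load are

$$
g=\mathbf 1^{\mathsf T}(p_{\rm t}-p_{\rm t}^{\min}),\qquad
c=\mathbf 1^{\mathsf T}(w_{\rm r}-p_{\rm r}),\qquad
d=-\mathbf 1^{\mathsf T}w_{\rm d}-\mathbf 1^{\mathsf T}p_{\rm t}^{\min}-\mathbf 1^{\mathsf T}w_{\rm r}.
$$

The power balance becomes

$$
\sum_ip_i+g-c=d. \tag{2}
$$

A *dispatch* is a power trajectory that satisfies (2) and all unit limits.

Under droop control with setpoints $u$, inverse droop gains $\chi>0$ and frequency deviation $\rho$, we have $p_{\rm t}=\operatorname{sat}(p_{\rm t}^{\min},u_{\rm t}+\chi_{\rm t}\rho,p_{\rm t}^{\max})$, $p_{\rm r}=\operatorname{sat}(0,u_{\rm r}+\chi_{\rm r}\rho,w_{\rm r})$, and

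$$
x_i(k)=\operatorname{sat}\big(0,\;x_i(k-1)-f_i(\rho),\;E_i\big),\qquad
f_i(\rho)=\operatorname{sat}(-P_i,u_i+\chi_i\rho,P_i). \tag{3}
$$

The setpoints are not restricted. Following [1], we assume $\mathbf 1^{\mathsf T}p_{\rm t}^{\min}\le-\mathbf 1^{\mathsf T}w_{\rm d}\le\mathbf 1^{\mathsf T}p_{\rm t}^{\max}$, so that (2) always has a solution $\rho$. All powers are nondecreasing in $\rho$ and are therefore uniquely determined.

## III. Relative-regret control problem

### A. Uncertainty model

At each step, $(w_{\rm r},w_{\rm d})$ lies in a fixed box. A *scenario* is a sequence of $N$ points of this box. For the lower bounds, we assume that the box realizes every $d\in[-P,P]$ as follows.

- For $d\ge0$, the total load is $\mathbf 1^{\mathsf T}p_{\rm t}^{\min}+d$ and $w_{\rm r}=0$.
- For $d\le0$, the total load is $\mathbf 1^{\mathsf T}p_{\rm t}^{\min}$ and $\mathbf 1^{\mathsf T}w_{\rm r}=-d$.

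All scenarios constructed below use these points, so they have $c=0$ whenever $d\ge0$. A *pause* is a step with $d=0$. A *deficit burst* of length $h$ consists of $h$ steps with $d=P$, and a *surplus burst* of $h$ steps with $d=-P$.

### B. Operating cost

As in [1, Prop. 1], the conventional units share one cost weight, which we normalize to $1$. The storage units share one weight $C_{\rm s}\in[0,1]$. Up to a constant, the cost is $\sum_kg(k)-C_{\rm s}(X(N)-X(0))$. Without storage, its minimum would be $\sum_kd^+(k)$. The *saving* of a dispatch is thus

$$
S=\sum_k(d^+-g)+C_{\rm s}\big(X(N)-X(0)\big).
$$

Let $S^*\ge0$ be the largest saving of any dispatch in the given scenario. The regret of [1] is $S^*-S$.

Put $D=\sum_k(d^+-g)$ and $A=\sum_k(d^--c)$. By (2), $A-D=X(N)-X(0)$, and hence $S=(1-C_{\rm s})D+C_{\rm s}A$. Since $|A-D|\le E$, every dispatch satisfies

$$
|S-D|\le E,\qquad |S-A|\le E,\qquad \Big|S-\tfrac12\sum_k(|d|-g-c)\Big|\le\tfrac E2. \tag{4}
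$$

### C. Controllers and relative regret

We compare three kinds of control, each of which may depend on $N$.

- The *constant design* uses the setpoints of [1] with gains proportional to rated power. After scaling $\rho$, it is
$$
\chi_i=P_i,\quad u_i=0,\quad u_{\rm t}=p_{\rm t}^{\min}-\chi_{\rm t},\quad u_{\rm r}=p_{\rm r}^{\max}+\chi_{\rm r}. \tag{5}
$$
- A *schedule* fixes the setpoints and positive gains of all units for all steps in advance. Schedules include all setpoint trajectories of [1, Problem 1].
- A *causal controller* chooses the powers at step $k$ from the disturbances up to and including step $k$. This includes any receding-horizon scheme whose forecast is the box.

**Problem 1 (Minimum relative regret).** The *relative regret* of a controller is the infimum of all $r\ge0$ for which there is a constant $b$ such that

$$
S^*-S\le rS^*+b\qquad\text{for all $N$ and all scenarios.} \tag{6}
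$$

Find its value $r_{\rm const}$ for (5), its infimum $r_{\rm sched}$ over schedules, and its infimum $r_{\rm causal}$ over causal controllers.

Clearly $r_{\rm causal}\le r_{\rm sched}\le r_{\rm const}$. The next lemma lists the moves of the prescient controller that the lower bounds use. Throughout, $G=\lceil\tau_{\max}\rceil$.

**Lemma 1.** From any state with total energy $X$, the following dispatches exist.

1. A surplus burst of length $G$ fills all units with $g=0$. A deficit burst of length $G$ empties them with $c=0$.
2. Any state with total energy $Y$ is reached in $G$ steps with $d=(X-Y)/G$ and $g=c=0$.
3. If $h\le\tau_{\min}$ and $X\mp Ph\in[0,E]$, then $G$ pauses followed by $h$ steps with $d=\pm P$ are served with $g=c=0$.

*Proof.* Moving along a straight line between two states in $G$ steps requires $|p_i|\le E_i/G\le P_i$. This gives part 2. It also gives part 1, where the remaining power lies in $[0,P]$ and is curtailed or generated.

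For a deficit burst in part 3, we have $P_ih\le E_i$ and $Ph\le X\le E$. Thus some state with total $X$ has $x_i\ge P_ih$ for all $i$. Move there during the pauses and then set $p_i=P_i$. For a surplus burst, argue with $E_i-x_i$ in place of $x_i$. ∎

## IV. Limits of setpoint design

### A. Exact regret of the constant design

By (1), $1-\Delta$ is the relative size of the largest fleet with common duration $\bar\tau$ that can be obtained by derating the units. Inner approximations by scaled copies are standard in flexibility aggregation [10]. We show that the constant design secures this fraction without derating, and no more.

For sequences $a$ and $y$, define

$$
\varphi(a,v)=\min(a^+,a^-+v)=a^+-(a-v)^+,
$$

$$
V(a,y)=\sum_k\varphi\big(a(k),y(k-1)-y(k)\big)+C_{\rm s}\big(y(N)-y(0)\big).
$$

The following lemma is essentially the single-unit case of [1, Prop. 1].

**Lemma 2.** Let $y$ take values in $[0,B]$. Let $z(0)=y(0)$ and $z(k)=\operatorname{sat}(0,z(k-1)-a(k),B)$. Then $V(a,z)\ge V(a,y)$.

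*Proof.* Put $g_y(k)=(a(k)+y(k)-y(k-1))^+$, define $g_z$ likewise, and let $\Gamma(k)=\sum_{l\le k}(g_y(l)-g_z(l))$. We show $\Gamma(k)\ge(y(k)-z(k))^+$ by induction, starting from $\Gamma(0)=0$.

If $z(k-1)-a(k)>B$, then $z(k)=B$ and $g_z(k)=0$, and the claim follows. Otherwise, $z(k)=z(k-1)-a(k)+g_z(k)$, while $y(k)\le y(k-1)-a(k)+g_y(k)$. Hence $y(k)-z(k)\le\Gamma(k)$. Moreover, $\Gamma(k)\ge0$ because $g_z(k)=0$ or $z(k)=0$.

It follows that $V(a,z)-V(a,y)=\Gamma(N)-C_{\rm s}(y(N)-z(N))\ge0$. ∎

**Proposition 1.** The constant design achieves $S\ge(1-\Delta)S^*$ for every horizon and scenario. If $\tau_{\min}\ge1$, then $r_{\rm const}=\Delta$.

*Proof.* Let $\theta=\operatorname{sat}(-1,\rho,1)$ and $a=\operatorname{sat}(-P,d,P)$. Under (5), $f_i=P_i\theta$, and $p_i$ lies between $0$ and $P_i\theta$. Further, $g>0$ requires $\theta=1$, and $c>0$ requires $\theta=-1$. By (2), $a$ therefore lies between $0$ and $P\theta$, and

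$$
d^+-g=\sum_ip_i^+=\sum_i\varphi(P_i\theta,p_i).
$$

Thus $S=\sum_iV(P_i\theta,x_i)$.

Consider an optimal dispatch with total energy $X^*$ and total storage power $v^*$. It has $g^*\ge(d-v^*)^+$, so $d^+-g^*\le\varphi(d,v^*)$. Since $|v^*|\le P$, we have $\varphi(d,v^*)=\varphi(a,v^*)$. Hence $S^*\le V(a,X^*)$.

Let $\omega_i=\min(P_i/P,E_i/E)$ and $y_i=x_i(0)+\omega_i(X^*-X^*(0))$. The common initial state of charge ensures $y_i\in[0,E_i]$. Also, $\omega_ia$ lies between $0$ and $P_i\theta$, and $\varphi$ is nondecreasing in $a^+$ and $a^-$. Lemma 2 gives

$$
V(P_i\theta,x_i)\ge V(P_i\theta,y_i)\ge V(\omega_ia,y_i)=\omega_iV(a,X^*)\ge\omega_iS^*.
$$

Summing over $i$ proves the first claim.

For the second claim, let $m=\lfloor\bar\tau\rfloor$ and repeat the following cycle $K$ times. Apply a surplus burst of length $G$, then one step with $d=(\bar\tau-m)P$. Then apply $m$ deficit bursts of length one, each preceded by $G$ pauses.

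A prescient controller fills all units, serves the next step with $p_i=(\bar\tau-m)P_i$, and serves the bursts by Lemma 1. It obtains $D=KE$.

The constant design also fills all units and then has $p_i=(\bar\tau-m)P_i$. During the pauses, its units are idle. Unit $i$ thus delivers at most $\min(E_i,P_i\bar\tau)=\omega_iE$ per cycle. By (4), $S^*\ge(K-1)E$ and $S\le(1-\Delta)S^*+2E$. As $K\to\infty$, this excludes $r<\Delta$ in (6). ∎

### B. Lower bound for all schedules

The constant design loses because it leaves the units idle during pauses. A schedule can move energy between them in any temporal pattern, and it can also charge them from the generators. Our main result shows that this does not improve the guarantee for two units.

**Proposition 2.** Let $n=2$ and $1\le\tau_1<\tau_2$, and let $\bar\tau$ be an integer. For every $\varepsilon\in(0,\Delta)$ there is $\alpha>0$ such that, for every $N$ and every schedule, some scenario gives

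$$
S^*\ge\alpha N-2E,\qquad S\le(1-\Delta+\varepsilon)S^*+2E. \tag{7}
$$

Consequently, $r_{\rm sched}=r_{\rm const}=\Delta$, and the minimum worst-case regret over schedules grows at least linearly in $N$.

The proof uses one scalar sequence that summarizes the schedule. At step $k$, the schedule defines continuous nondecreasing functions $f_1$, $f_2$ and $g$ of $\rho$. Their sum equals $-P$ for low $\rho$ and is at least $P$ for high $\rho$. Choose a zero $\hat\rho$ of this sum, and put

$$
q(k)=f_2(\hat\rho),\qquad Q(k)=\sum_{l\le k}q(l).
$$

Thus $q(k)$ is the power that unit 2 would deliver in a pause if no energy limit were active. We have $|q(k)|\le P_2$, and $Q$ does not depend on the scenario.

**Lemma 3.** Let steps $t+1,\dots,t'$ be pauses, and let $\eta\ge0$. Whatever the state at time $t$, the following hold.

1. If $Q(t')\ge Q(k)-\eta$ for all $t\le k\le t'$, then $x_1(t')\ge x_1(t)-\eta$.
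2. If $Q(t')\le Q(k)+\eta$ for all $t\le k\le t'$, then $x_2(t')\ge x_2(t)-\eta$.

*Proof.* In a pause, $p_1+p_2+g=0$. Hence $X$ does not decrease, and $-p_1\ge p_2$.

For part 1, suppose that $x_1(k)<E_1$ and $x_2(k)>0$. By (3), $p_1\le f_1(\rho)$ and $p_2\ge f_2(\rho)$ at step $k$. If $p_2<q(k)$, then $\rho<\hat\rho$, and monotonicity gives $p_1+p_2+g<0$. This is impossible, so $p_2(k)\ge q(k)$.

Let $k_0$ be the last time in $(t,t']$ with $x_1=E_1$ or $x_2=0$, and let $k_0=t$ if there is none. In each case $x_1(k_0)\ge x_1(t)$. In particular, $x_2(k_0)=0$ implies $x_1(k_0)=X(k_0)\ge X(t)$. Part 1 now follows from

$$
x_1(t')-x_1(k_0)\ge\sum_{k=k_0+1}^{t'}p_2(k)\ge Q(t')-Q(k_0)\ge-\eta.
$$

For part 2, suppose that $x_1(k)>0$ and $x_2(k)<E_2$. Then $p_1\ge f_1(\rho)$ and $p_2\le f_2(\rho)$, and the same argument gives $p_2(k)\le q(k)$. Let $k_0$ be the last time in $(t,t']$ with $x_1=0$ or $x_2=E_2$, and let $k_0=t$ if there is none. As before, $x_2(k_0)\ge x_2(t)$. Finally, $x_2(t')-x_2(k_0)\ge Q(k_0)-Q(t')\ge-\eta$. ∎

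The next lemma is a Ramsey-type statement. It shows that every sufficiently long schedule contains many consecutive intervals to which the same part of Lemma 3 applies.

**Lemma 4.** For integers $m,\ell\ge1$ and reals $\beta,\eta>0$, there is an integer $H$ with the following property. Let $Q$ be a sequence of $H$ reals whose increments are at most $\beta$ in absolute value. Then there are a sign $s\in\{-1,1\}$ and indices $t_1<\dots<t_m$ such that, for all $j<m$,

$$
t_{j+1}-t_j\ge\ell,\qquad sQ(t_{j+1})\ge sQ(k)-\eta\quad\text{for }t_j\le k\le t_{j+1}. \tag{8}
$$

*Proof.* Put $R=m\ell\beta$, $L=\lceil R/\eta\rceil$ and $H=\ell(2m)^L$.

First suppose that $s(Q(t')-Q(t))\ge R$ for some $t<t'$ and some sign $s$. Let $t_j$ be the first index after $t$ at which $s(Q-Q(t))\ge j\ell\beta$. Each $t_j$ is a running maximum of $sQ$ from time $t$ on. Each level is exceeded by less than $\beta$, so $t_{j+1}-t_j>\ell-1$. This gives (8).

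Otherwise, any two terms differ by less than $R$. Starting with the whole sequence, divide the current block into $2m$ consecutive blocks of equal length. If each has a maximum within $\eta$ of the maximum of the current block, choose one maximizer in every second block. These indices satisfy (8) with $s=1$. If not, continue with a block whose maximum is lower by more than $\eta$.

The second alternative cannot occur $L$ times, since $L\eta\ge R$. The procedure therefore succeeds with blocks of length at least $\ell$. ∎

*Proof of Proposition 2.* Take $H$ from Lemma 4 with $m=\bar\tau$, $\ell=G+1$, $\beta=P_2$ and $\eta=\varepsilon P$. By (1),

$$
E_1+mP_2+m\eta=(1-\Delta+\varepsilon)E. \tag{9}
$$

Cut the horizon into $\lfloor N/F\rfloor$ frames of $F=2G+H$ steps and a remainder. In each frame, apply Lemma 4 to the values of $Q$ at the starting times of the last $H$ steps. At least half of the frames receive the same sign $s$. Call these frames active, and let $K$ be their number. All steps not specified below are pauses.

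*Case $s=1$.* Begin each active frame with a deficit burst of length $G$, and set $d=-P$ at the steps $t_j+1$. By Lemma 1, a prescient controller empties the fleet and then absorbs all $mP=E$ units of surplus. It obtains $A=KE$.

Under the schedule, only the steps $t_j+1$ contribute to $A$. By (2), each contributes $-p_1-p_2-g\le P_2-p_1$. Lemma 3 and (8) give $x_1(t_{j+1})\ge x_1(t_j+1)-\eta$. By telescoping,

$$
\sum_{j=1}^m\big(x_1(t_j+1)-x_1(t_j)\big)\le E_1+m\eta.
$$

An active frame therefore contributes at most (9) to $A$.

*Case $s=-1$.* Begin each active frame with a surplus burst of length $G$, and set $d=P$ at the steps $t_j+1$. A prescient controller fills the fleet and then serves every deficit. It obtains $D=KE$.

Under the schedule, $d\ge0$ and $c=0$ in the steps $t_1+1,\dots,t_m+1$. These steps contribute $X(t_1)-X(t_m+1)$ to $D$, and all other steps contribute at most zero. Over this interval, $x_1$ falls by at most $E_1$. The energy $x_2$ falls by at most $P_2$ in each deficit step and, by Lemma 3, by at most $\eta$ between two such steps. An active frame therefore contributes at most (9) to $D$.

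In both cases, (4) yields $S^*\ge(K-1)E$ and $S\le(1-\Delta+\varepsilon)KE+E$. Since $K\ge N/(2F)-1/2$, we obtain (7) with $\alpha=E/(2F)$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $r_{\rm sched}\ge\Delta$. Proposition 1 gives the reverse inequality. ∎

**Corollary 1.** For every $\kappa\ge1$, taking suprema over all fleets with $\tau_{\max}/\tau_{\min}\le\kappa$,

$$
\sup r_{\rm sched}=\sup r_{\rm const}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=1-\frac2{1+\sqrt\kappa}.
$$

*Proof.* If $\Delta=0$, the regret vanishes by Proposition 1. Otherwise, put $\pi=P_{\rm sh}/P$, $e=E_{\rm sh}/E$, $\lambda=\sqrt{\pi(1-e)}$ and $\mu=\sqrt{e(1-\pi)}$. The quotient $\lambda^2/\mu^2$ is the combined duration of the other units divided by that of the short units, so it is at most $\kappa$. The inequality of arithmetic and geometric means gives $\lambda+\mu\le1$. Hence

$$
r_{\rm const}\le\Delta=\lambda^2-\mu^2\le\frac{\lambda-\mu}{\lambda+\mu}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
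$$

For $\kappa>1$ and an integer $m\ge\sqrt\kappa$, the fleet

$$
(P_1,E_1)=(\sqrt\kappa,\;m),\qquad(P_2,E_2)=(1,\;m\sqrt\kappa) \tag{10}
$$

attains this value of $\Delta$ and satisfies the hypotheses of Proposition 2. ∎

The number $H$ in this proof is very large. Proposition 2 identifies the exact limit of guarantees that are uniform in the horizon, but it gives no useful estimate for short horizons.

## V. Extension to feedback and split units

### A. Lower bound for causal controllers

Recomputing the setpoints from measured states goes beyond schedules. However, the short units still cannot be full and empty at the same time. We turn this conflict, which also underlies [8], [9], into a regret bound by averaging over random scenarios as in [11].

**Proposition 3.** Let $\Delta>0$, and let $\tau_{\min}$ and $\bar\tau$ be integers.

1. If all short units have duration $\tau_{\min}$, in particular if $n=2$, then $r_{\rm causal}\ge\Delta/2$.
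2. If $\bar\tau\le2\tau_{\min}$, then $r_{\rm causal}\ge\Delta/(3-2\tau_{\min}/\bar\tau)\ge\Delta/(3-2/\kappa)$.

*Proof.* A *test* consists of $G$ pauses, after which a fair coin selects a deficit burst of length $h$ or a surplus burst of length $h'$. Let $z$ be the energy in the short units just before the burst. By causality, $z$ is independent of the coin.

By (2), $g+c\ge|d-\sum_ip_i|$. The sum of $g+c$ over the burst is therefore at least $P_{\rm sh}h-z$ in the first case and $P_{\rm sh}h'-(E_{\rm sh}-z)$ in the second. Its expectation is at least

$$
\tfrac12\big(P_{\rm sh}(h+h')-E_{\rm sh}\big). \tag{11}
$$

We arrange the tests in rounds such that $Y(k)=X(0)-\sum_{l\le k}d(l)$ stays in $[0,E]$. Every burst has length at most $\tau_{\min}$ and is preceded by $G$ pauses. An initial transfer as in Lemma 1, part 2, sets the starting value of $Y$.

For part 1, let $M=\lceil\bar\tau/\tau_{\min}\rceil$. Define the levels $Y_j=jP\tau_{\min}$ for $0\le j<M$ and $Y_M=E$, and put $h_j=(Y_j-Y_{j-1})/P$. Each round moves $Y$ by one burst to a uniformly chosen neighboring level.

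Start this walk in its stationary distribution. In each round, every interior level and every edge then has probability $1/M$. The expected sum of $|d|$ per round is thus $E/M$. A round from an interior level $Y_j$ is a test with $P_{\rm sh}h_j=E_{\rm sh}$. By (11), the expected sum of $g+c$ per round is at least

$$
\frac1{2M}\sum_{j=1}^{M-1}P_{\rm sh}h_{j+1}=\frac{P_{\rm sh}(\bar\tau-\tau_{\min})}{2M}=\frac{\Delta E}{2M}.
$$

For part 2, each round starts with $Y\in\{0,E\}$. A burst of length $\bar\tau-\tau_{\min}$ moves $Y$ inward. A test then returns $Y$ to its starting point or takes it to the opposite end. Here $h+h'=\bar\tau$, so (11) equals $\Delta E/2$. The expected sum of $|d|$ per round is

$$
P(\bar\tau-\tau_{\min})+\frac E2=\frac E2\Big(3-\frac{2\tau_{\min}}{\bar\tau}\Big).
$$

In both parts, let $r_0$ be the ratio of the two per-round quantities, which is the claimed bound. Run $K$ rounds and pad with pauses to $N=G+2K(G+\tau_{\min})$. Writing $\langle\cdot\rangle$ for expectation and allowing for the initial transfer, we obtain

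$$
\Big\langle\sum_k(g+c)\Big\rangle\ge r_0\Big\langle\sum_k|d|\Big\rangle-E.
$$

By Lemma 1, a prescient controller serves every realization with $g=c=0$. Hence (4) gives $\langle S\rangle\le(1-r_0)\langle S^*\rangle+2E$, and $\langle S^*\rangle\to\infty$ as $K\to\infty$. Taking expectations in (6) yields $r\ge r_0$. ∎

For fleets covered by part 2, the ratio $r_{\rm causal}/r_{\rm const}$ tends to one as $\kappa\to1$. Near proportionality, the design of [1] is thus optimal to first order among all causal controllers, for any number of units.

### B. Constant setpoints for a split unit

Proposition 2 does not extend to three units. Consider a two-unit fleet, and replace unit 1 by two modules, "lo" and "hi". Each has power $\tilde P=P_1/2$, capacity $\tilde E=E_1/2$ and half of the initial energy. This changes neither $S^*$ nor $\Delta$. Choose the constant setpoints and gains for which

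$$
\begin{gathered}
f_{\rm lo}=\tilde P\operatorname{sat}(-1,\rho+2,1),\quad
f_2=P_2\operatorname{sat}(-1,\rho,1),\quad
f_{\rm hi}=\tilde P\operatorname{sat}(-1,\rho-2,1),\\
u_{\rm t}=p_{\rm t}^{\min}-3\chi_{\rm t},\qquad u_{\rm r}=p_{\rm r}^{\max}+3\chi_{\rm r}.
\end{gathered} \tag{12}
$$

Then $g>0$ requires $\rho>3$, and $c>0$ requires $\rho<-3$. This applies the non-overlapping droop regions of [1] within the storage fleet. One module is kept as full as possible and the other as empty as possible.

**Lemma 5.** Let the sequences $y_1\in[0,\tilde E]$ and $y_2\in[0,E_2-\tilde E]$ have increments of absolute value at most $\tilde P$ and $P_2$, respectively. Then there is a trajectory $z$ of (3) and (12), driven by values of $\rho$ in $[-3,3]$, such that at all times

$$
z_{\rm lo}\le y_1\le z_{\rm hi},\qquad Z:=z_{\rm lo}+z_2+z_{\rm hi}=y_1+y_2+\tilde E. \tag{13}
$$

*Proof.* Start with $z_{\rm lo}=z_{\rm hi}=y_1$ and $z_2=y_2+\tilde E-y_1$. Assume (13) at some time. Denote next-step values by primes, so that $z'$ is a continuous function of $\rho$. Put

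$$
T=y_1'+y_2'+\tilde E,\qquad \xi=(z_{\rm lo}+y_1'-y_1)^+\le\min(y_1',\,z_{\rm lo}+\tilde P).
$$

Let $\rho\le-1$. Then $z_{\rm hi}'=\min(\tilde E,z_{\rm hi}+\tilde P)\ge\max(z_{\rm hi},y_1')$ and $z_2'=\min(E_2,z_2+P_2)$. If $z_2'=E_2$, then $z_{\rm hi}'+z_2'\ge T$. Otherwise, $z_{\rm hi}'+z_2'\ge z_{\rm hi}+z_2+y_2'-y_2\ge T-\xi$. Therefore

$$
Z'\ge T+z_{\rm lo}'-\xi\qquad\text{for }\rho\le-1. \tag{14}
$$

At $\rho=-3$, we have $z_{\rm lo}'=\min(\tilde E,z_{\rm lo}+\tilde P)\ge\xi$, so $Z'\ge T$. Moreover, every $\rho$ with $Z'=T$ gives $z_{\rm lo}'\le y_1'$. For $\rho\le-1$ this follows from (14), and for $\rho\ge-1$ from $z_{\rm lo}'=(z_{\rm lo}-\tilde P)^+$.

The hypotheses and the dynamics are invariant under the reflection

$$
(z_{\rm lo},z_2,z_{\rm hi},y_1,y_2,\rho)\mapsto(\tilde E-z_{\rm hi},\;E_2-z_2,\;\tilde E-z_{\rm lo},\;\tilde E-y_1,\;E_2-\tilde E-y_2,\;-\rho).
$$

Hence $Z'\le T$ at $\rho=3$, and $Z'=T$ implies $z_{\rm hi}'\ge y_1'$. By continuity, some $\rho\in[-3,3]$ gives $Z'=T$ and thus preserves (13). ∎

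**Proposition 4.** Let $n=2$ and $\bar\tau\ge2\tau_1$, and put $\gamma=1-P_1/(2P)$. After the split, the constant setpoints (12) achieve $S\ge\gamma S^*-\frac32E$ for every horizon and scenario.

*Proof.* Take an optimal dispatch $x^*$ of the original fleet, and set

$$
y_1=\tfrac12x_1^*,\qquad y_2=\tfrac12\Big(x_2^*+\frac{P_2}PX^*\Big).
$$

These sequences obey the increment bounds of Lemma 5, and $y_1\in[0,\tilde E]$. Since $P_1\bar\tau\ge2E_1$, we also have $0\le y_2\le\frac12(E_2+E-P_1\bar\tau)\le E_2-\tilde E$.

Let $z$ be the trajectory from Lemma 5, driven by $\tilde\rho$. Because $y_1+y_2=\gamma X^*$, its total output is $v=\gamma(d-g^*+c^*)$. We compare $z$ with the actual state $x$, using the argument of Crandall and Tartar for order-preserving maps [12].

Suppose that $\rho\ge\tilde\rho$ at some step. Then $c=0$, and by (3) no term $(x_i-z_i)^+$ increases. We have

$$
\|x-z\|_1=2\sum_i(x_i-z_i)^+-(X-Z),
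$$

so this distance increases by at most $d-v-g$. If $\rho\le\tilde\rho$, then $g=0$, and exchanging the roles of $x$ and $z$ bounds the increase by $v-d-c$. In both cases the increase is at most $|d-v|-g-c$.

The initial distance is at most $E$. Summing over the steps gives

$$
\sum_k(g+c)\le E+\sum_k|d-v|\le E+(1-\gamma)\sum_k|d|+\gamma\sum_k(g^*+c^*).
$$

Thus $\sum_k(|d|-g-c)\ge\gamma\sum_k(|d|-g^*-c^*)-E$, and (4) yields the claim. ∎

**Corollary 2.** For every two-unit fleet with $\tau_1<\tau_2$,

$$
r_{\rm causal}\le\frac{P_1}{2P}=\frac\Delta2+\frac{E_1}{2E}<\frac12.
$$

Constant setpoints achieve this bound if unit 1 may be split. The supremum of $r_{\rm causal}$ over two-unit fleets is exactly $1/2$.

*Proof.* If $\bar\tau<2\tau_1$, then $\Delta=(P_1/P)(1-\tau_1/\bar\tau)<P_1/(2P)$, and Proposition 1 applies. Otherwise, use Proposition 4. A causal controller for the original fleet can simulate both modules and apply their total power to unit 1.

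For the fleets (10) with $\sqrt\kappa=m\to\infty$, Proposition 3 gives $r_{\rm causal}\ge\Delta/2\to1/2$. ∎

## VI. Case study

Table I evaluates the results for four two-unit fleets with a sampling time of 15 min. All integrality assumptions hold. The entries follow from Propositions 1–4 and involve no simulation.

**Table I.** Relative regret. Units are given as (power in pu, capacity in pu h).

| Unit 1 | Unit 2 | $\kappa$ | $r_{\rm const}=r_{\rm sched}$ | Lower bound on $r_{\rm causal}$ | Upper bound on $r_{\rm causal}$ |
|---|---|---|---|---|---|
| (1, 4) | (1, 5) | 1.25 | 1/18 | 1/22 | 1/18 |
| (2, 2) | (1, 4) | 4 | 1/3 | 1/6 | 1/3 |
| (1, 1) | (1, 23) | 23 | 11/24 | 11/48 | 1/4 |
| (20, 5) | (1, 100) | 400 | 19/21 | 19/42 | 10/21 |

The first fleet describes two equal batteries, one of which has lost a fifth of its capacity. Constant setpoints forfeit about 5.6% of the prescient saving in the worst case, and no causal controller can reduce this below 4.5%.

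For the last fleet, no schedule guarantees even 10% of the prescient saving. Splitting unit 1 raises the guarantee of constant setpoints to more than 52%, while no causal controller guarantees 55%.

## VII. Conclusion

We determined how far the zero-regret result of [1] extends to lossless storage units of unequal duration, with always-on generators and full-range uncertainty. The constant design guarantees the fraction $1-\Delta$ of the prescient saving. For two units satisfying the stated sampling conditions, no schedule improves on it over long horizons. The exact worst-case guarantee of schedules is therefore $2/(1+\sqrt\kappa)$. Feedback, or splitting one unit, raises the worst case over two-unit fleets to $1/2$.

The exact value of $r_{\rm causal}$ for a given fleet remains open, as does the question whether $1/2$ can be guaranteed with three or more distinct durations.
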